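# Teachable Classes Larger than Hamming Spheres: A Disproof of the Aharoni–Holzman Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how many concepts on $N$ points a class can contain when each of them can be taught with $w$ examples. In the equivalent language of irredundant families of subcubes, Aharoni and Holzman conjectured in 1991 that the maximum is $\binom Nw$ whenever $w<N/2$. We disprove the conjecture. For every $\varepsilon>0$ we construct classes of size at least $(4/3-\varepsilon)\binom Nw$, for all large $N$ and all $w$ in a range of width $\Theta(\sqrt N)$ below $N/2$. For an excess by a constant factor, this order of width is best possible.

**Keywords:** Teaching, Teaching Dimension, Irredundant Families of Subcubes, Witness Codes.

## 1 Introduction

Shinohara and Miyano [8] called a set of examples a *key* if it distinguishes the target from every other concept in its class. Goldman and Kearns [3] studied the same notion through the teaching dimension. It is shown in [8] that a class with small keys is learnable, and the reason is that such a class has few concepts. The exact form of this counting bound is a basic question on teaching. It is the counterpart of Sauer's lemma [7], whose analogue is known for recursive teaching [6].

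Let $F(N,w)$ be the largest size of a class on $N$ points in which every concept has a key of size at most $w$. The class of all $w$-element sets, a Hamming sphere, shows that $F(N,w)\ge\binom Nw$. Aharoni and Holzman conjectured in 1991 that equality holds for all $w<N/2$ (see [2, 5]). Cohen, Randriam and Zémor [1] later raised the same question for witness codes.

The earlier results supported the conjecture. Meshulam [5] proved it for $w\le N/10$, and proved it within a factor of two for all $w<N/2$. Ellis [2] proved it when all the associated subcubes pass through one of two antipodal vertices. He also showed that the sphere is not optimal for $w=N/2$, a case which the conjecture excludes. Further constructions and numerical bounds appear in [4]. To our knowledge, no class larger than the sphere was known for any $w<N/2$.

In this paper we show that the conjecture is false, even asymptotically. In the case $N=2w+1$, to which the whole conjecture reduces [2], we obtain

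$$F(2w+1,w)\ \ge\ \left(\frac43-o(1)\right)\binom{2w+1}{w}.$$

An excess by a constant factor persists while $N/2-w$ is at most a small multiple of $\sqrt N$. By Meshulam's bound, it cannot persist over a range of larger order.

Our starting point is the known fact that two opposite spheres form a class with keys of size $w$ when $N=2w-1$ [2]. For $w<N/2$ the two spheres interfere with each other. We remove the interference by means of auxiliary blocks of points, at the price of discarding some labelings of these blocks. One block lets us keep half of the labelings, which only recovers the size of one sphere. Our main step is a recursion that keeps a fraction tending to $2/3$.

## 2 Preliminaries on Keys

Let $S$ be a set of $N$ points. A *concept* is a function $c:S\to\{-1,+1\}$, and a *concept class* is a set of concepts. We abbreviate the signs $\pm1$ by $\pm$ in subscripts and superscripts.

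**Definition 1** ([8]) Let $C$ be a concept class and $c\in C$. A set $K\subseteq S$ is a *key* to $c$ in $C$ if no other member of $C$ agrees with $c$ on $K$. We write $F(N,w)$ for the maximum size of a class in which every concept has a key of size at most $w$.

A family of subcubes of $\{-1,+1\}^S$ is *irredundant* if each member has a *private vertex*, that is, a vertex lying in no other member. The following translation is standard.

**Proposition 1** $F(N,w)$ is the maximum size of an irredundant family of subcubes of dimension $N-w$.

**Proof** A superset of a key is a key, so we may take all keys to have size exactly $w$. The concepts that agree with $c$ on its key form a subcube of dimension $N-w$, and $c$ is a private vertex of it. Conversely, choose one private vertex from each member of an irredundant family. In the resulting class, the fixed coordinates of a member form a key to its chosen vertex. □

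The conjecture of Aharoni and Holzman, stated in [2, Conjecture 1] for subcubes of dimension greater than $N/2$, therefore reads as follows.

**Conjecture** (Aharoni and Holzman) If $w<N/2$, then $F(N,w)=\binom Nw$.

We shall compare our classes with the following upper bound. It is not used in their construction.

**Proposition 2** ([5]; see also [2, Theorem 4]) For $0\le w\le N$,

$$F(N,w)\ \le\ \binom Nw\cdot\frac{2^N}{\sum_{i=w}^N\binom Ni}.$$

In particular, $F(N,w)\le2\binom Nw$ for $w\le N/2$.

## 3 Teaching Plans

This section introduces a finite object called a plan. Its intended meaning, made precise in Section 4, is as follows.

There are $r$ blocks of points, of rapidly decreasing sizes. The *pattern* $z\in\{-1,+1\}^r$ of a concept records its majority label in each block. In block $i$, the teacher chooses a label $\sigma_i(z)$ and shows all the points with that label. Showing the majority costs more than half of the block, but it certifies $z_i$. Showing the minority costs less than half, but it leaves $z_i$ open. A saving or an expense in one block outweighs those in all later blocks together.

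**Definition 2** Let $Z\subseteq\{-1,+1\}^r$. A *rule* on $Z$ is a mapping $\sigma:Z\to\{-1,+1\}^r$. Let $z,z'\in Z$ be distinct.

- We say that $z$ *reaches* $z'$ if $z'_i=z_i$ for every $i$ with $\sigma_i(z)=z_i$.
- The *first difference* of $z$ and $z'$ is the least $i$ such that $z_i\ne z'_i$ or $\sigma_i(z)\ne\sigma_i(z')$.
- The pair $(z,z')$ is *ascending* if its first difference $i$ satisfies $\sigma_i(z)z_i=-1$ and $\sigma_i(z')z'_i=+1$.

The rule is *sound* if $(z,z')$ is ascending whenever $z$ reaches $z'$.

Thus soundness says that any pattern which the examples for $z$ fail to exclude is more expensive than $z$.

**Definition 3** A *plan* of length $r$ is a triple $(Z,\sigma^+,\sigma^-)$ with $Z\subseteq\{-1,+1\}^r$ which satisfies the conditions (1) and (2):

(1) Both $\sigma^+$ and $\sigma^-$ are sound rules on $Z$.

(2) For each $z\in Z$ there is an index $i$ with $\sigma^+_i(z)=\sigma^-_i(z)$. At the least such index, the common value is $-z_i$.

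The *density* of the plan is $|Z|/2^r$.

Where the two rules are opposite, they show complementary parts of a block. The condition (2) says that in the first block where they are not opposite, both show the minority.

The simplest plan has $r=1$, $Z=\{-1\}$ and $\sigma^+(-1)=\sigma^-(-1)=+1$. We call it the *basic plan*. Its density is $1/2$. We shall see that any plan of larger density refutes the conjecture.

**Lemma 1** Suppose that $z$ reaches $z'$ and that $\sigma_i(z)=\sigma_i(z')$ at their first difference $i$. Then $(z,z')$ is ascending.

**Proof** We must have $z'_i=-z_i$. Since $z$ reaches $z'$, it follows that $\sigma_i(z)=-z_i$. Hence $\sigma_i(z')=z'_i$. □

**Theorem 1** If there is a plan of length $r$ and density $p$, then there is a plan of length $2r+3$ and density

$$\varphi(p)=\frac{1-p}{2}+\frac p4+\frac{3p^2}{4}.$$

**Proof** Let $(Z,\sigma^+,\sigma^-)$ be the given plan. We write a new pattern as

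$$z=(t,\ y_+,\ y_-,\ v,\ x),$$

with the coordinates in this order, where $t,y_+,y_-$ are signs and $v,x\in\{-1,+1\}^r$. For a sign $s$, the symbol $y_s$ denotes $y_+$ if $s=+1$ and $y_-$ if $s=-1$.

The new set consists of the patterns of the following three disjoint types.

- Type I: $x\notin Z$ and $y_t=-1$.
- Type II: $x\in Z$ and $(y_+,y_-)=(+1,+1)$.
- Type III: $x\in Z$, $(y_+,y_-)\ne(+1,+1)$ and $v\in Z$.

Their densities are $(1-p)/2$, $p/4$ and $3p^2/4$, which sum to $\varphi(p)$.

For each sign $\eta$, the new rule $\tau^\eta$ is given by the following table, where $\mathbf 1=(1,\ldots,1)$.

| Type | on $t$ | on $y_+$ and $y_-$ | on $v$ | on $x$ |
|---|---|---|---|---|
| I | $-\eta$ | $+1$ on $y_t$, and $\eta$ on $y_{-t}$ | $\eta\mathbf 1$ | $x$ |
| II | $\eta$ | $+1$ on $y_\eta$, and $-1$ on $y_{-\eta}$ | $\eta\mathbf 1$ | $\sigma^\eta(x)$ |
| III | $\eta$ | $+1$ on $y_\eta$, and $-1$ on $y_{-\eta}$ | $\sigma^\eta(v)$ | $x$ |

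We first check the condition (2).

- For type I, the rules $\tau^+$ and $\tau^-$ are opposite on $t$ and $y_{-t}$. Their first agreement is on $y_t$, with value $+1=-y_t$.
- For type II, they are opposite on $t,y_+,y_-$ and $v$. So (2) follows from the given plan applied to $x$.
- For type III, they are opposite on $t,y_+,y_-$. So (2) follows from the given plan applied to $v$.

Next we fix $\eta$ and show that $\tau^\eta$ is sound. Suppose that $z$ reaches a different pattern $z'=(t',y'_+,y'_-,v',x')$ of the new set. By the last column of the table, $x'=x$ if $z$ has type I or III.

*Case 1: $z$ has type I.* Then $x'=x\notin Z$, so $z'$ also has type I. The rule has value $-\eta$ on $t$ for both patterns. If $t\ne t'$, Lemma 1 applies at the first coordinate. If $t=t'$, then $\tau^\eta(z)=\tau^\eta(z')$, and Lemma 1 applies again.

*Case 2: $z'$ has type I and $z$ does not.* Then $x'\ne x$, so $z$ has type II. On the coordinate $y_\eta$, both $z$ and $\tau^\eta(z)$ are $+1$. Hence $y'_\eta=+1$. Since $z'$ has type I, we have $y'_{t'}=-1$, and therefore $t'=-\eta$.

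If $t=\eta$, then $z$ agrees with its rule on $t$, which would force $t'=\eta$. Thus $t=t'=-\eta$. The rule on this coordinate is $\eta$ for $z$ and $-\eta$ for $z'$, so it is the first difference. The two products there are $\eta t=-1$ and $-\eta t'=+1$. Hence $(z,z')$ is ascending.

*Case 3: neither pattern has type I.* Then $\tau^\eta(z)$ and $\tau^\eta(z')$ agree on the first three coordinates. If $z$ and $z'$ differ on one of these, Lemma 1 applies. Otherwise $z$ and $z'$ have the same type.

Suppose that both have type II. Their rules also agree on $v$, so Lemma 1 applies if $v\ne v'$. If $v=v'$, then $x\ne x'$ and $x$ reaches $x'$ under $\sigma^\eta$. The first difference of $(z,z')$ is that of $(x,x')$, and the latter pair is ascending because $\sigma^\eta$ is sound.

Suppose that both have type III. Then $x=x'$, so $v\ne v'$ and $v$ reaches $v'$ under $\sigma^\eta$. The first difference of $(z,z')$ is that of $(v,v')$, and the latter pair is ascending for the same reason. □

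**Corollary 1** There is a plan of length $5$ and density $9/16$. For every $j\ge0$ there is a plan of density at least $\frac23-\frac16\left(\frac34\right)^j$.

**Proof** Start from the basic plan and apply Theorem 1 repeatedly. The first step gives $\varphi(1/2)=9/16$. In general,

$$\frac23-\varphi(p)=\left(\frac23-p\right)\frac{1+3p}{4},$$

and the last factor lies between $0$ and $3/4$ when $0\le p\le2/3$. □

## 4 Size of a Teachable Class

We now return to concept classes. The subsections below establish three facts.

- A plan of density $p$ yields a class of about $2p\binom Nw$ concepts.
- The conjecture fails by a factor approaching at least $4/3$.
- The range of $w<N/2$ in which it fails by a fixed factor has width of order $\sqrt N$.

### 4.1 From plans to concept classes

**Theorem 2** Suppose that there is a plan of density $p$. Then for every $\varepsilon>0$ there are $\gamma>0$ and $N_0$ such that

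$$F(N,w)\ \ge\ (2p-\varepsilon)\binom Nw$$

whenever $N\ge N_0$ and $0\le N-2w\le\gamma\sqrt N$.

**Proof** Let $(Z,\sigma^+,\sigma^-)$ be the plan and $r$ its length.

*The blocks.* Choose $0<\theta<1$ so small that $2p(1-\theta)e^{-\theta^2}>2p-\varepsilon$. Choose $0<\alpha<1<\beta$ such that

$$\Pr[\alpha<|G|<\beta]^r>1-\theta$$

for a standard normal variable $G$. Put

$$\rho=\frac{\alpha}{4\beta},\qquad \lambda_i=\theta\rho^i\sqrt N\quad(0\le i\le r),\qquad \gamma=\frac{\alpha\theta\rho^r}{3}.$$

Let $\delta=N-2w$, so that $0\le\delta\le\alpha\lambda_r/3$. Since $\rho<1/4$, we have

$$\sum_{j=i+1}^r\beta\lambda_j\ \le\ \frac{\alpha\lambda_i}{3}\qquad(0\le i\le r).\tag{3}$$

Take disjoint blocks $B_1,\ldots,B_r\subseteq S$ with $|B_i|=\lfloor\lambda_i^2\rfloor$. Let $B_0$ be the rest of $S$, and let $n_0=|B_0|$. Then $n_0\ge N/2$.

For a concept $c$, let $a_i(c)=\sum_{q\in B_i}c(q)$. We use the following observation, in which $s$ is a sign:

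(4) If $c'$ has label $s$ at every point of $B_i$ where $c$ has label $s$, then $s\,a_i(c')\ge s\,a_i(c)$. Equality holds only if $c'=c$ on $B_i$.

We call $c$ *admissible* if $\alpha\lambda_i\le|a_i(c)|\le\beta\lambda_i$ for $i=1,\ldots,r$ and its pattern

$$z=(\operatorname{sgn}a_1(c),\ldots,\operatorname{sgn}a_r(c))$$

belongs to $Z$. For an admissible $c$ and a sign $\eta$, we define

$$u^\eta(c)=\sum_{i=1}^r\sigma^\eta_i(z)\,a_i(c),$$

$$K^\eta(c)=\{q\in B_0\mid c(q)=\eta\}\ \cup\ \bigcup_{i=1}^r\{q\in B_i\mid c(q)=\sigma^\eta_i(z)\}.$$

Counting in each block gives

$$2|K^\eta(c)|=N+\eta a_0(c)+u^\eta(c).\tag{5}$$

*Claim 1. Every admissible $c$ satisfies $|K^+(c)|+|K^-(c)|<2w$.*

Let $i$ be the least index in the condition (2) for the pattern of $c$. In the sum $u^+(c)+u^-(c)$, the terms with index less than $i$ cancel. The terms with index $i$ sum to $-2|a_i(c)|$. By (3),

$$u^+(c)+u^-(c)\ \le\ -2\alpha\lambda_i+\tfrac23\alpha\lambda_i\ \le\ -\tfrac43\alpha\lambda_r\ <\ -2\delta.$$

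Adding (5) for the two signs gives $|K^+(c)|+|K^-(c)|<N-\delta=2w$.

*Claim 2. If $c\ne c'$ are admissible and agree on $K^\eta(c)$, then $|K^\eta(c')|>|K^\eta(c)|$.*

Let $z$ and $z'$ be their patterns. By (4),

$$\eta a_0(c')\ge\eta a_0(c),\qquad \sigma^\eta_j(z)a_j(c')\ge\sigma^\eta_j(z)a_j(c)\quad(1\le j\le r).\tag{6}$$

At least one of these inequalities is strict, because $c\ne c'$. If $z=z'$, the claim follows from (5).

Suppose that $z\ne z'$. Whenever $\sigma^\eta_j(z)=z_j$, the inequalities (6) give $z_ja_j(c')\ge|a_j(c)|>0$, so $z'_j=z_j$. Thus $z$ reaches $z'$ under $\sigma^\eta$, and the pair is ascending.

Let $i$ be its first difference, and consider $u^\eta(c')-u^\eta(c)$ term by term.

- For $j<i$ we have $\sigma^\eta_j(z')=\sigma^\eta_j(z)$, so the $j$th term is nonnegative by (6).
- The $i$th term is $|a_i(c')|+|a_i(c)|\ge2\alpha\lambda_i$.
- The later terms sum to at least $-2\alpha\lambda_i/3$ by (3).

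Hence $u^\eta(c')>u^\eta(c)$. Together with (5) and the first inequality of (6), this proves the claim.

*The class.* Define

$$C^\eta=\{c\mid c\text{ is admissible and }|K^\eta(c)|=w\},\qquad C=C^+\cup C^-.$$

By Claim 1, the sets $C^+$ and $C^-$ are disjoint. Claim 1 also shows that every $c'\in C$ satisfies $|K^\eta(c')|\le w$ for both signs $\eta$.

Now let $c\in C^\eta$. If another $c'\in C$ agreed with $c$ on $K^\eta(c)$, Claim 2 would give $|K^\eta(c')|>w$. This is impossible. Therefore $K^\eta(c)$ is a key to $c$ in $C$, and its size is $w$.

*The size of the class.* For a uniformly random concept, the variables $a_i/\lambda_i$ with $1\le i\le r$ are independent and symmetric. Each converges in distribution to $G$ as $N\to\infty$. Admissibility depends only on the labels outside $B_0$. Hence, for large $N$, at least $p(1-\theta)2^{N-n_0}$ labelings of $S\setminus B_0$ are admissible.

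Fix such a labeling and a sign $\eta$. An extension to $B_0$ lies in $C^\eta$ exactly when the number of points of $B_0$ with label $\eta$ is the integer

$$h=w-|K^\eta(c)\setminus B_0|.$$

By (5), we have $2h-n_0=-\delta-u^\eta(c)$. By (3) with $i=0$, it follows that $|2h-n_0|\le\theta\sqrt N\le\sqrt{2n_0}$. The de Moivre–Laplace theorem gives, uniformly in this range,

$$\binom{n_0}{h}=(1+o(1))\,2^{n_0}\sqrt{\frac{2}{\pi n_0}}\,\exp\left(-\frac{(2h-n_0)^2}{2n_0}\right)\ \ge\ (1-o(1))\,2^{n_0}\sqrt{\frac{2}{\pi N}}\,e^{-\theta^2}.$$

Summing over the labelings and the two signs, we obtain

$$|C|\ \ge\ (1-o(1))\,2p(1-\theta)e^{-\theta^2}\cdot2^N\sqrt{\frac2{\pi N}}.$$

Finally, $\binom Nw\le\binom N{\lfloor N/2\rfloor}=(1+o(1))2^N\sqrt{2/(\pi N)}$. The theorem follows from the choice of $\theta$. □

These classes put little burden on either party. The teacher finds a key by computing $r+1$ block sums. For large $N$, the key meets every block. The learner then recovers the concept by giving each unseen point the label opposite to the one shown in its block.

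### 4.2 The conjecture is false

Combining Corollary 1 with Theorem 2, we obtain our main result.

**Theorem 3** For every $\varepsilon>0$ there are $\gamma>0$ and $N_0$ such that

$$F(N,w)\ \ge\ \left(\frac43-\varepsilon\right)\binom Nw$$

whenever $N\ge N_0$ and $0\le N-2w\le\gamma\sqrt N$. In particular, the Aharoni–Holzman conjecture fails for every sufficiently large $N$.

**Proof** By Corollary 1 there is a plan of density at least $2/3-\varepsilon/4$. Apply Theorem 2 with $\varepsilon/2$. For the last assertion, take $\varepsilon<1/3$ and $w=\lceil N/2\rceil-1$. □

Ellis [2, Corollary 10] proved the conjecture for families in which every subcube contains one of two antipodal vertices. The next corollary shows that his result cannot be extended to an arbitrary bounded set of vertices.

**Corollary 2** For $N=2w+1$ there is an irredundant family of at least $(9/8-o(1))\binom Nw$ subcubes of dimension $w+1$, each of which contains one of seven fixed vertices.

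**Proof** Use the plan of length $5$ in Theorem 2. The subcube defined by the key $K^\eta(c)$ contains the vertex that equals $\eta$ on $B_0$ and equals the value of the rule on each other block. In the table of Theorem 1, applied to the basic plan, $\tau^+$ takes one value on each type. The rule $\tau^-$ takes two values on type I and one on each other type. This gives seven vertices. □

### 4.3 The width of the range

**Theorem 4** Fix $0<\varepsilon<1/3$. As $N\to\infty$, the number of integers $0\le w<N/2$ with $F(N,w)\ge(1+\varepsilon)\binom Nw$ is $\Theta(\sqrt N)$.

**Proof** The lower bound follows from Theorem 3. For the upper bound, Hoeffding's inequality gives

$$2^{-N}\sum_{i<w}\binom Ni\le e^{-(N-2w)^2/(2N)}.$$

By Proposition 2, the inequality $F(N,w)\ge(1+\varepsilon)\binom Nw$ therefore implies $e^{-(N-2w)^2/(2N)}\ge\varepsilon/(1+\varepsilon)$. Thus $N-2w\le\sqrt{2N\ln(1+1/\varepsilon)}$. □

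The table below places Theorem 3 among the earlier bounds.

| Range | $F(N,w)/\binom Nw$ | Source |
|---|---|---|
| $w\le N/10$ | $1$ | [5] |
| $(N-2w)/\sqrt N\to\infty$ | $1+o(1)$ | [5] |
| $1\le N-2w=o(\sqrt N)$ | at least $4/3-o(1)$, at most $2$ | Theorem 3 and [5] |
| $N=2w-1$ | $2$ | [2, 5] |

## 5 Conclusion

We have shown that the Hamming sphere is not always the largest class teachable with $w<N/2$ examples. The larger classes come from letting the labels shown by the teacher depend on the target at several different scales.

We have not determined the exact constant. For $N=2w+1$, the ratio $F(N,w)/\binom Nw$ lies asymptotically between $4/3$ and $2$. By Theorem 2, a single finite plan of density above $2/3$ would raise the lower bound, and plans of density tending to $1$ would show that Meshulam's bound is asymptotically sharp in this case.
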